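# Anytime Bandits Need log₂ log log T + O(1) Batches for Optimal Bayes Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an additive constant, the expected number of batches that an anytime bandit policy needs over a wide range of regret requirements. Kalkanlı and Özgür showed that Thompson sampling with Gaussian priors can be run with $O(\log\log T)$ expected batches. We show that when the means are drawn from that prior, $\log_2\log\log T+O(1)$ expected batches suffice for the optimal Bayes regret $(c_K+o(1))\log^2T$, and no policy with Bayes regret $O(\log^2T)$ can use fewer. More generally, an excess Bayes regret of order $g(\log T)$ costs as many batches as it takes iterations of $g$ to reach $\log T$. The same law holds instance by instance for bounded rewards. In particular, the minimax guarantee of Kalkanlı and Özgür can be kept with $\log^*T+O(1)$ expected batches, and this count is optimal even for regret $O(T^{0.99})$.

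## 1 Introduction

In a batched bandit problem, rewards are revealed at a few moments chosen by the agent. Each moment has a cost, such as an interim analysis in a clinical trial or the retraining of a model. If the experiment has no planned end, the agent can never stop collecting feedback, because her favorite arm might be the wrong one. We ask how rarely she can afford to look.

Perchet et al. [13] and Gao et al. [4] studied a known horizon $T$, where about $\log\log T$ batches give the minimax regret and about $\log T$ give the problem-dependent regret. If batches are counted in expectation on a fixed instance, a constant number suffices [7, 14]. For an unknown horizon, Karbasi et al. [9] ran Thompson sampling on $K$ arms with $O(K\log T)$ batches. Kalkanlı and Özgür [8] tied the batch ends to the changes of action, which they organized into *cycles*. Their policy has regret $O(\log T)$ on each instance and $O(\sqrt{KT\log T})$ in the worst case, with only $O(\log\log T)$ expected batches. The closest lower bound is due to Jin et al. [6]. They proved that an anytime policy cannot attain the Lai–Robbins constant [11] with $O(\log\log T)$ batches, and that slightly more batches suffice.

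These results suggest that $\log\log T$ is the limit for anytime policies. However, they require logarithmic regret on every instance. Thompson sampling is built on a prior, so it is natural to judge it by its regret averaged over that prior. Lai [10] showed that for regular priors the best such Bayes regret is asymptotic to a constant times $\log^2T$. Atsidakou et al. [2] gave finite-time bounds of this order for an upper confidence bound policy. Neither work restricts the feedback.

Our main contribution is to show that Lai's bound, including its constant, can be attained with $\log_2\log\log T+O(1)$ expected batches, and that this count is optimal up to the additive constant. The leading term of the Bayes regret comes from rare instances whose two best arms are nearly tied. On a typical instance the agent can therefore afford almost $\log^2t$ plays of each bad arm by time $t$. These plays justify trusting the leader until about time $\exp(\log^2t)$, and no longer, so each batch squares $\log t$.

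We prove this as a special case of a general trade-off, which also determines how far the batch count of [8] can be reduced if only its minimax guarantee is kept. To our knowledge, no tight bounds were previously known for these requirements.

## 2 Problem Formulation

### 2.1 Notations

Logarithms without a base are natural, and $\log^*T$ is the number of logarithms needed to bring $T$ to at most $1$. We write $\phi$ and $Q$ for the standard normal density and upper tail. In proofs, $\ell=\log T$ and $T\ge3$. Unless stated otherwise, constants $C$ may change from line to line and may depend on $K$ and on the parameters $g$ and $p$ introduced below.

### 2.2 Batched Multi-Armed Bandit

An instance $\nu=(\nu_1,\dots,\nu_K)$ consists of $K\ge2$ reward distributions, each 1-sub-Gaussian, with means $\mu_i$. Let $\Delta_i=\max_k\mu_k-\mu_i$, and let $\Delta$ be the difference between the two largest means. The $m$th play of arm $i$ returns the $m$th entry of an i.i.d. table with law $\nu_i$. We denote the action at time $t$ by $A_t$ and the number of plays of arm $i$ up to time $t$ by $N_i(t)$.

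A policy has batch ends $0=T_0<T_1<\cdots$. At time $T_{j-1}$ it fixes the length and all actions of batch $j$, using the rewards received so far and an independent random seed. It is *anytime* if it does not depend on the horizon. Its regret and batch count are
$$R(T)=\sum_i\Delta_iN_i(T),\qquad B(T)=\min\{j:T\le T_j\}.$$

We consider two models.

* In the **bounded model** of [8], rewards lie in $[0,1]$ and $\Delta>0$. We write $\mathbb E_\nu$ for expectation on the instance $\nu$.
* In the **Bayesian model**, $\mu$ is drawn from $\Pi=\mathcal N(0,I_K)$ and $\nu_i=\mathcal N(\mu_i,1)$. This is the model behind the sampling rule of [8] with unit variance. We write $\mathbb E_\mu$ for expectation given $\mu$, while $\mathbb E$ and $\mathbb P$ also average over $\Pi$.

Under $\Pi$, the gap $\Delta$ is one of the differences $\mu_i-\mu_k$, so it has a bounded density. Hence, for $0<x\le1$,
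$$\mathbb P(\Delta\le x)\le Cx,\qquad \mathbb E[\Delta^{-1};\Delta>x]\le C\log(e/x).\tag{1}$$
With $u_i=\max_{k\ne i}\mu_k$, Lai's constant for this prior is
$$c_K=\frac K2\,\mathbb E[\phi(u_1)]=\frac12\,\mathbb E\big[\max_i\mu_i\big].$$

### 2.3 Regret Budgets

A *budget* is a function $g:[1,\infty)\to[1,\infty)$ such that $g(x)/x^{1+\gamma}$ is nondecreasing for some $\gamma\in(0,1]$, and $g(x)=O(e^{\beta x})$ for some $\beta\in(0,1)$. Thus
$$g(x)\ge x^{1+\gamma},\qquad g(ax)\ge a^{1+\gamma}g(x)\qquad(a,x\ge1).\tag{2}$$
Set $x_0=2$ and $x_{j+1}=g(x_j)$, and define the iteration count
$$I_g(T)=\min\{j\ge0:x_j\ge\log T\}.$$
We will use three examples.

* For $g(x)=x^q$ with $q>1$, we have $x_j=2^{q^j}$, so $I_g(T)=\log_q\log\log T+O(1)$.
* For $g(x)=x^2/(1+\frac12\log x)$, the sequence $2^{-j}\log x_j$ has a positive limit. So $I_g(T)=\log_2\log\log T+O(1)$, although $g(x)=o(x^2)$.
* For $g(x)=x^2e^{\varepsilon x}$ with $0<\varepsilon<1$, we have $\varepsilon g(x)\ge e^{\varepsilon x}$ and $4g(x)\le e^{4x}$ for large $x$. So $I_g(T)=\log^*T+O(1)$.

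## 3 Batched Thompson Sampling with Skipping

Our policies have two layers. A base policy handles near ties, and an outer layer skips ahead once a leader is clear.

In the bounded model, the base is the policy of [8]. In the Bayesian model we use the variant suggested in [8] that keeps all rewards, and we let its batch growth factor decrease to one. As in [8], time is divided into cycles. A cycle ends at the first step whose action differs from the cycle's first action, and the next cycle starts at the following step. Let $M_i(t)$ count the cycles, finished or not, in which arm $i$ has been played by time $t$. For $p>0$ put
$$h(m)=\left\lceil\frac{1+m}{\log^p(e+m)}\right\rceil .$$
For $t$ in batch $j$, let $\bar N_i(t)=N_i(T_{j-1})$, and let $S_i(t)$ be the sum of these $\bar N_i(t)$ rewards.

> **Algorithm 1 (base policy).** At each step $t$ of batch $j$:
> 1. Draw independent samples $\theta_i(t)\sim\mathcal N\big(\frac{S_i(t)}{1+\bar N_i(t)},\frac1{1+\bar N_i(t)}\big)$ and play $A_t=\arg\max_i\theta_i(t)$.
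> 2. End the batch if $t$ ends a cycle and $M_i(t)=M_i(T_{j-1})+h(M_i(T_{j-1}))$ for some $i$.

The outer layer combines explore-then-commit [13] with a doubly exponential time grid [3], and lets the observed lead decide how long a commitment lasts. Let $\tau_k=\lceil\exp(2^k)\rceil$ and $n_k=\lceil g(2^k)\rceil$. Let $k_0\ge1$ be the least index such that $\tau_{k_0}\ge K^4$ and $Kn_k<\tau_{k+1}-\tau_k$ for all $k\ge k_0$.

> **Algorithm 2 (skipping).** Run the base policy $\pi$ until time $\tau_{k_0}$, set $k=k_0$, and repeat:
> 1. **Test $k$.** Play each arm $n_k$ times and end the batch. Using only these plays, let $D_k$ be the lead of the largest sample mean over the second largest.
> 2. If $n_kD_k^2/8\ge2^{k+1}$, let $k'$ be the largest integer with $2^{k'}\le n_kD_k^2/8$. Play the leader until time $\tau_{k'}$ and set $k\leftarrow k'$.
> 3. Otherwise resume $\pi$ until time $\tau_{k+1}$ and set $k\leftarrow k+1$.

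The base policy sees only its own plays and keeps its own clock. It may be paused in the middle of a batch. Algorithm 2 ends a batch only after a test or when $\pi$ ends one. In particular, a commitment and the following test form a single batch.

## 4 Main Results

We start with the Bayesian model.

**Theorem 1.** *Let $g$ be a budget, and consider the requirement*
$$\mathbb E[R(T)]\le c_K\log^2T+O(g(\log T)).\tag{3}$$

*(a) Every anytime policy satisfying (3) has $\mathbb E[B(T)]\ge I_g(T)-O(1)$.*

*(b) Algorithm 2, with Algorithm 1 as its base and $p=8/\gamma$, satisfies (3) and has $\mathbb E[B(T)]\le I_g(T)+O(1)$. On every run, $B(T)=O(\log^{p+1}T)$.*

The same count governs each individual instance of the bounded model.

**Theorem 2.** *Let $g$ be a budget, and consider the bounded model.*

*(a) Suppose an anytime policy has $\mathbb E_\nu[R(T)]=O(g(\log T))$ for every $\nu$. Then $\mathbb E_\nu[B(T)]\ge I_g(T)-O(1)$ for every $\nu$ with $\max_i\mu_i<1$. The implied constants may depend on $\nu$.*

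*(b) Algorithm 2, with the policy of [8] as its base, satisfies for all $\nu$ and $T\ge3$*
$$\mathbb E_\nu[R(T)]\le C\min\Big\{\sum_{i:\Delta_i>0}\frac{\log T}{\Delta_i},\sqrt{KT\log T}\Big\}+8Kg(\log T)\,\mathbf 1(T>K^4),$$
$$B(T)\le CK\log T,\qquad\mathbb E_\nu[B(T)]\le I_g(T)+C_gK\log(2K/\Delta).$$
*Here $C$ is absolute and $C_g$ depends only on $g$.*

Both theorems are proved in Section 5. With the budgets of Section 2.3 they give the following counts, where $q>1$ and $0<\beta<1$ are arbitrary.

| Requirement | Optimal expected number of batches |
|---|---|
| Bayes regret $(c_K+o(1))\log^2T$, or only $O(\log^2T)$ | $\log_2\log\log T+O(1)$ |
| Bayes regret $c_K\log^2T+O(\log^qT)$ | $\log_q\log\log T+O(1)$ |
| Regret $O(\log^qT)$ on each instance | $\log_q\log\log T+O(1)$ |
| Minimax regret $O(\sqrt{KT\log T})$, or regret $O(T^\beta)$ on each instance | $\log^*T+O(1)$ |

We next compare with earlier work. Jin et al. [6] showed that the optimal problem-dependent constant raises the order of the batch count above the $\log\log T$ of [8]. By the first row, the optimal Bayesian constant costs only $O(1)$ more batches than the optimal Bayesian order. By the second row, what determines the batch count is the second-order term of the Bayes regret. Also, $K$ multiplies $\log\log T$ in the bound of [8], whereas here it enters only the additive term.

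The second row requires a base policy with a small second-order term. The appendix proves that Algorithm 1 has one.

**Theorem 3.** *In the Bayesian model, for every $p>0$ and $T\ge3$, Algorithm 1 satisfies*
$$\mathbb E[R(T)]\le c_K\log^2T+C(\log T)^{1+8/p},$$
$$B(T)\le C(\log T)^{p+1},\qquad\mathbb E[B(T)^2]\le C(\log\log T)^{2p+2}.$$

With a known horizon, $2+o(1)$ expected batches suffice for the optimal Bayes regret (Section 5.3). The growth in Theorem 1 is therefore the price of not knowing $T$.

These results concern fixed $K$ and large $T$, and the additive constants may dominate at practical horizons. We prove the Bayesian statements only for the Gaussian prior.

## 5 Technical Analysis

We prove the lower bounds first, beginning with the simpler case of a fixed instance. In Sections 5.1 and 5.2, constants may also depend on the policy.

### 5.1 Proof of Theorem 2(a)

The following lemma limits the length of a batch. It uses the change of measure of [11], in the form given in [5], and is in the spirit of the lower bound of [6].

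**Lemma 4.** *Let $\nu$ and $\nu'$ differ only in arm $i$. Suppose this arm has gap $\Delta_i>0$ under $\nu$, and is best by a margin $\Delta'>0$ under $\nu'$. Let $1\le t<t'$ and $n,\varepsilon>0$, and assume $\mathbb E_{\nu'}[R(t')]\le\Delta'(t')^{1-\varepsilon}/2$. Then*
$$\mathbb P_\nu(B(t)=B(t'))\le\frac{\mathbb E_\nu[R(t)]}{n\Delta_i}+\frac{2\mathbb E_\nu[R(t')]}{t'\Delta_i}+\frac{n\,\mathrm{KL}(\nu_i\|\nu_i')+1}{\varepsilon\log t'}.$$

*Proof.* Let $E=\{B(t)=B(t'),\ N_i(t)\le n,\ N_i(t')\le t'/2\}$. By Markov's inequality, the first two terms bound the probability that $B(t)=B(t')$ while $E$ fails.

On $E$, the batch containing $t'$ was fixed before step $t$, using at most $n$ rewards of arm $i$. So $E$ is determined by the seed, the other arms' tables, and the first $\lfloor n\rfloor$ entries of table $i$. The divergence between the two laws of these variables is at most $n\,\mathrm{KL}(\nu_i\|\nu_i')$.

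Under $\nu'$, the event $E$ forces $R(t')\ge\Delta't'/2$, so $\mathbb P_{\nu'}(E)\le(t')^{-\varepsilon}$. The first inequality in (B1) now bounds $\mathbb P_\nu(E)$ by the third term. ∎

To lose only an additive constant, we need a grid on which these probabilities are summable. Put
$$y_j=e^{-j}x_j,\qquad t_j=\lfloor e^{y_j}\rfloor,\qquad m_j=e^{\gamma j/2}g(y_j),\qquad\varepsilon=\frac{1-\beta}2.$$
Since $x_j\ge2^{(1+\gamma)^j}$, the $y_j$ grow at least doubly exponentially. For all $j$ from some $j_0$ on, (2) gives $y_{j+1}\ge e^{\gamma j-1}g(y_j)$. Hence, increasing $j_0$ if needed, $t_j<t_{j+1}$ and
$$\frac{g(\log t_j)}{m_j}\le e^{-\gamma j/2},\qquad\frac{m_j}{\log t_{j+1}}\le Ce^{-\gamma j/2}.\tag{4}$$
Let $F_j=\{B(t_j)=B(t_{j+1})\}$. We have $t_j<T$ whenever $j<I_g(T)$, so
$$B(T)\ge I_g(T)-1-j_0-\sum_{j\ge j_0}\mathbf 1(F_j).\tag{5}$$
It suffices to show that the probabilities of the $F_j$ are summable.

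Fix a suboptimal arm $i$, and let $\nu_i'=(1-\lambda)\nu_i+\lambda\delta_1$, where $\delta_1$ is the point mass at $1$. For $\lambda<1$ close to $1$, arm $i$ becomes the unique best arm, and $\mathrm{KL}(\nu_i\|\nu_i')\le-\log(1-\lambda)$. The regret at time $t$ is $O(t^\beta)$ under both instances. So Lemma 4 applies to $(t,t',n)=(t_j,t_{j+1},m_j)$ for large $j$. By (4),
$$\mathbb P_\nu(F_j)=O\big(e^{-\gamma j/2}+t_{j+1}^{\beta-1}\big),$$
which is summable. ∎

### 5.2 Proof of Theorem 1(a)

We first show that near ties use up the whole leading term of (3). This is a localized version of Lai's lower bound [10], with an error term.

**Lemma 5.** *For large $T$, every policy with $\mathbb E[R(T)]\le\ell^3$ satisfies*
$$\mathbb E[R(T);\Delta\le1/\ell]\ge c_K\ell^2-C\ell\log\ell.$$

*Proof.* Fix $i$ and the other means $\mu_{-i}$. Let $r(z)$ and $n(z)$ be the expectations of $R(T)$ and $N_i(T)$ when $\mu_i=u_i-z$.

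For $z>0$, compare the instances with parameters $z$ and $-z/\ell$. In the first, $N_i(T)>T/2$ has probability at most $2r(z)/(Tz)$. In the second, the complementary event has probability at most $2\ell\,r(-z/\ell)/(Tz)$. The second inequality in (B1) gives
$$\tfrac12(1+1/\ell)^2z^2n(z)\ge\log(Tz^2)-\log f,\qquad f=4\ell z\,\big(r(z)+r(-z/\ell)\big).\tag{6}$$

Let $\omega(u)=\min_{|y|\le1/\ell}\phi(u+y)$. Then $\bar\omega:=\mathbb E[\omega(u_i)]\ge2c_K/K-1/\ell$. Let $\Lambda$ be the measure $\omega(u_i)z^{-1}\,dz\,d\Pi(\mu_{-i})$ on $T^{-1/2}\le z\le1/\ell$. For large $T$ its mass lies in $[1,\ell]$, and
$$\int\log(Tz^2)\,d\Lambda=\frac{\bar\omega}4(\ell-2\log\ell)^2.$$
Since $\omega(u_i)$ is at most both $\phi(u_i-z)$ and $\phi(u_i+z/\ell)$,
$$\int f\,d\Lambda\le4\ell(1+\ell)\,\mathbb E[R(T)]\le8\ell^5.$$
Jensen's inequality then gives $\int\log f\,d\Lambda\le C\ell\log\ell$. Integrating (6) yields
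$$\mathbb E[\Delta_iN_i(T);0<\Delta_i\le1/\ell]\ge\int z^2n(z)\,d\Lambda\ge\frac{c_K}K\ell^2-C\ell\log\ell.$$
Sum over $i$, and note that $0<\Delta_i\le1/\ell$ implies $\Delta\le1/\ell$. ∎

Now assume (3). Then $\mathbb E[R(T)]=O(T^\beta)$, and
$$\mathbb E[R(T);\Delta>1/\log T]=O(g(\log T)).\tag{7}$$
Indeed, if $\mathbb E[R(T)]\le\ell^3$, this follows from Lemma 5 and $\ell\log\ell=O(g(\ell))$. Otherwise $c_K\ell^2\le\mathbb E[R(T)]/2$ for large $T$, and (3) gives it directly.

Let $G_j=\{\mu:\max_k|\mu_k|\le j,\ \Delta\ge j^{-2}\}$. By (1), $\Pi(G_j^c)=O(j^{-2})$. The sets $G_{j,i}=G_j\cap\{\Delta_i>0\}$ for $i=1,2$ cover $G_j$.

For $\mu\in G_{j,i}$, form $\mu'$ by adding $3j$ to coordinate $i$. Then $\Delta'\ge1$, and the divergence in Lemma 4 is $9j^2/2$. The prior density at $\mu$ is at most $e^{8j^2}$ times the density at $\mu'$. By Markov's inequality,
$$\Pi\Big\{\mu\in G_{j,i}:\mathbb E_{\mu'}[R(t_{j+1})]>\tfrac12t_{j+1}^{1-\varepsilon}\Big\}\le Ce^{8j^2}t_{j+1}^{-\varepsilon}.$$

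On the rest of $G_{j,i}$, apply Lemma 4 with $(t_j,t_{j+1},m_j)$ and integrate over $\mu$. For large $j$ we have $\Delta_i\ge\Delta\ge j^{-2}>1/\log t_j$ there, so (7) controls the first term of the lemma. Using (4), we obtain
$$\mathbb P(F_j)\le C\big(j^{-2}+e^{8j^2}t_{j+1}^{-\varepsilon}+j^2e^{-\gamma j/2}\big).$$
This is summable, because $\log t_j$ grows at least doubly exponentially. Inequality (5) completes the proof. ∎

### 5.3 Proofs of Theorems 1(b) and 2(b)

Give the base policy, each test, and the commitments their own independent reward tables. This does not change the law of the run, and it defines $D_k$ even when test $k$ is skipped. Let $R^\pi$ and $B^\pi$ refer to the base policy on its own clock.

**Proposition 6.** *For every base policy $\pi$ and every instance with $\Delta>0$, Algorithm 2 satisfies*
$$\mathbb E_\nu[R(T)]\le\mathbb E_\nu[R^\pi(T)]+8g(\ell)\mathbf 1(T>K^4)\sum_i\Delta_i,\qquad B(T)\le B^\pi(T)+\log_2\ell.\tag{8}$$
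*Put $a=\max\{1,64/\Delta^2\}^{1/\gamma}$ and $k_\Delta=\max\{k_0,\lceil\log_2(2a)\rceil\}$. There is a random index $\kappa$, independent of the run of $\pi$ given $\nu$, such that*
$$B(T)\le I_g(T)+\kappa+B^\pi(\tau_\kappa),\qquad\mathbb P_\nu(\kappa>k)\le Ke^{-2^k}\quad(k\ge k_\Delta).\tag{9}$$

*Proof.* By time $T$ the base has made at most $T$ plays, so it contributes regret at most $R^\pi(T)$. If test $k$ has begun by then, we have $T>K^4$ and $2^k<\ell$. There are at most $\log_2\ell$ such tests, which proves the batch bound in (8).

The commitment after test $k$ lasts at most $\exp(n_kD_k^2/8)$ steps. If the leader is a suboptimal arm $i$, then $0\le D_k\le X$, where $X$ is the centered sample mean of arm $i$ minus that of the best arm. This $X$ is sub-Gaussian with variance proxy $2/n_k$. By (B2), the expected number of commitment steps on arm $i$ is at most $\sqrt2$. So test $k$ and its commitment cost at most
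$$(n_k+\sqrt2)\sum_i\Delta_i\le4g(2^k)\sum_i\Delta_i.$$
By (2), $\sum_{2^k<\ell}g(2^k)\le2g(\ell)$. This proves (8).

Let $\kappa$ be the least $k\ge k_\Delta$ such that $D_m\ge\Delta/2$ for all $m\ge k$. For $m\ge k_\Delta$ we have $n_m\Delta^2\ge64\cdot2^m$, so
$$\mathbb P_\nu(D_m<\Delta/2)\le Ke^{-n_m\Delta^2/16}\le Ke^{-4\cdot2^m}.$$
Summing over $m\ge k$ gives the tail bound in (9).

Suppose that a test $k\ge\kappa$ is run and that $2^k\ge ax_j$. The latter always holds for $j=0$. Then
$$n_kD_k^2/8\ge2g(2^k)/a^\gamma\ge2^{k+1},$$
so the algorithm commits. By (2), the next test satisfies
$$2^{k'}\ge g(2^k)/a^\gamma\ge ax_{j+1}.$$
By induction, at most $I_g(T)$ tests of index at least $\kappa$ begin by time $T$. There are at most $\kappa-1$ other tests, and $\pi$ is never run after time $\tau_\kappa$. Since $B(T)$ is one plus the number of batch ends before $T$, (9) follows. ∎

**Proof of Theorem 2(b).** Take the policy of [8] with growth factor $\alpha=2$ and sampling variance $\sigma^2=2$. Theorems 1 and 2 of [8] give, in the bounded model and with absolute constants,
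$$\mathbb E_\nu[R^\pi(T)]\le C\min\Big\{\sum_{i:\Delta_i>0}\frac\ell{\Delta_i},\sqrt{KT\ell}\Big\},$$
$$B^\pi(T)\le CK\ell,\qquad\mathbb E_\nu[B^\pi(T)]\le CK\log(2+\ell/\Delta).$$
The first two claims follow from (8). For the third, note that $\mathbb E_\nu[B^\pi(\tau_k)]\le CK(k+\log(2/\Delta))$ and $\mathbb E_\nu[\kappa]\le C_g\log(2K/\Delta)$. Now use (9) and the independence of $\kappa$. ∎

**Proof of Theorem 1(b).** Theorem 3 with $p=8/\gamma$ and (8) give (3) and the deterministic batch bound. By (1) and (9), $\mathbb P(\kappa\ge k)\le C2^{-\gamma k/2}$. Hence $\mathbb E[\kappa]<\infty$. By Cauchy–Schwarz and Theorem 3,
$$\mathbb E[B^\pi(\tau_\kappa)]\le\sum_k\sqrt{\mathbb P(\kappa=k)\,\mathbb E[B^\pi(\tau_k)^2]}\le C\sum_k2^{-\gamma k/4}k^{p+1}<\infty.$$
The claim follows from (9). ∎

The cycle rule of [8] is what makes the last sum converge. A bound of order $\log T$ on the base's batch count would put $2^k$ in place of $k^{p+1}$.

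**A known horizon.** Run a single test with $n=\lceil\ell^{3/2}\rceil$ plays per arm, and let $D$ be the observed lead. Commit until time $T$ if $nD^2/8\ge\ell$, and otherwise run Algorithm 1 with $p=16$. As in the proof of (8), the Bayes regret is at most $c_K\ell^2+O(\ell^{3/2})$. The probability of not committing is at most $\mathbb P(\Delta\le6\ell^{-1/4})+K/T=O(\ell^{-1/4})$. Cauchy–Schwarz and Theorem 3 then give $\mathbb E[B(T)]\le2+o(1)$.

## A Outline

The appendix proves Theorem 3.

1. Section B collects standard inequalities.
2. Section C expresses the Bayes regret through instances with a tie, gives a bound of the right order, and analyzes the tied instances.
3. Section D combines these results.

## B Technical Tools

### B.1 Change of Measure

For probability measures $P,P'$ and an event $E$,
$$P(E)\log\frac1{P'(E)}\le\mathrm{KL}(P\|P')+\log2,\qquad P(E)+P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.\tag{B1}$$
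These follow from data processing and the Bretagnolle–Huber inequality. If two instances differ only in arm $i$, the divergence between the laws of the first $T$ actions and rewards is $\mathbb E_\nu[N_i(T)]\,\mathrm{KL}(\nu_i\|\nu_i')$. See [5] and [12, Chapters 14–15].

### B.2 Concentration

If $X$ is centered and sub-Gaussian with variance proxy $v$, then
$$\mathbb E[e^{X^2/(4v)}]\le\sqrt2.\tag{B2}$$
For a random walk $W_m$ with standard normal steps and $x>0$, the maximal inequality for exponential martingales gives
$$\mathbb P\Big(\max_{m\le b}|W_m|>x\Big)\le2e^{-x^2/(2b)},\qquad\mathbb P(\exists m\ge b:W_m\ge xm)\le e^{-bx^2/2}.\tag{B3}$$

### B.3 A Truncated Inverse Tail

For $\zeta\sim\mathcal N(0,1)$, $\lambda\ge1$ and $0\le a\le1$,
$$\psi_a(\lambda):=\mathbb E\Big[\min\Big\{\lambda,\frac1{Q(\zeta+2a)}\Big\}\Big]\le e^{2a(\sqrt{2\log\lambda}+3)}(1+\log\lambda).\tag{B4}$$
Indeed, $Q(\zeta)$ is uniform, so $\psi_0(\lambda)=1+\log\lambda$. If $\zeta>\sqrt{2\log\lambda}$, the minimum equals $\lambda$ even without the shift. Otherwise, since $\phi(y)/Q(y)\le1+\max\{y,0\}$, the shift multiplies $1/Q$ by at most the stated exponential factor.

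## C Results Related to Theorem 3

### C.1 Counting Switches

Set $A_0=0$. Step $t$ is an *entry* to arm $i$ if $A_t=i\ne A_{t-1}$, and an *exit* if $A_{t-1}=i\ne A_t$. We call both *switches* of arm $i$ and denote their indicator by $J_{i,t}$. Entries and exits alternate, and each entry increases $M_i$. Therefore:

* Arm $i$ has at most $2M_i(t)$ switches by time $t$.
* A batch starting with $M_i=m$ contains at most $h(m)$ entries to arm $i$, and at most $3h(m)$ of its switches.

Let $V(t)=t-\max_kN_k(t)$, which is nondecreasing. Every finished cycle contains a play outside the most played arm, and $h(m)\le1+m$. So
$$M_i(t)\le\min\{1+V(t),\,1+2\bar N_i(t)\},\qquad\Delta V(t)\le R(t).\tag{10}$$
Write $s_i(t)=(1+\bar N_i(t))^{-1/2}$. At the $r$th switch of arm $i$, (10) gives $r\le4(1+\bar N_i(t))$, that is, $s_i(t)\le2/\sqrt r$. Hence
$$\sum_{t\text{ among the first }r\text{ switches of }i}s_i(t)\le4\sqrt r.\tag{11}$$

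### C.2 Bayes Regret and Ties

Write $\theta_i(t)=\hat\mu_i(t)+s_i(t)\xi_{i,t}$, where $\hat\mu_i=S_i/(1+\bar N_i)$ and the $\xi_{i,t}$ are independent standard normal variables. Let $\mathcal F_{t-1}$ be generated by the actions taken and the rewards revealed before step $t$. Define
$$\rho_{i,t}=s_i(t)\,\mathbb E[\xi_{i,t}\mathbf 1(A_t=i)\mid\mathcal F_{t-1}].$$
Let $\mu^{(i)}$ be $\mu$ with $\mu_i$ replaced by $u_i$, so that arm $i$ is tied for best.

**Lemma 7.** *The following hold.*

*(i) $\mathbb E[\Delta_{A_t}\mid\mathcal F_{t-1}]=\sum_i\rho_{i,t}$.*

*(ii) $0\le\rho_{i,t}\le2\sqrt\ell\,\mathbb E[s_i(t)J_{i,t}\mid\mathcal F_{t-1}]+1/T$.*

*(iii) For every $\mathcal F_{t-1}$-measurable $X\ge0$,*
$$\mathbb E[X\rho_{i,t}]=\int\phi(u_i)\,\mathbb E_{\mu^{(i)}}\Big[\frac X{1+\bar N_i(t)}\Big]\,d\Pi(\mu).$$

*Proof.* On $\mathcal F_{t-1}$, the likelihood ratio of $\mu$ to the zero vector is $\prod_kL_k(\mu_k)$, where $L_k(x)=\exp(xS_k-\bar N_kx^2/2)$. Given $\mathcal F_{t-1}$, the vectors $\mu$ and $\theta(t)$ are therefore independent and identically distributed. As in [15], the conditional regret equals $\mathbb E[\theta_{A_t}-\hat\mu_{A_t}\mid\mathcal F_{t-1}]$, which proves (i).

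Let $f_i=\phi L_i/\int\phi L_i$ be the posterior density of $\mu_i$. Integrating over $\xi_{i,t}$ gives
$$\rho_{i,t}=s_i\,\mathbb E\Big[\phi\Big(\frac{\max_{k\ne i}\theta_k-\hat\mu_i}{s_i}\Big)\Bigm|\mathcal F_{t-1}\Big]=s_i^2\,\mathbb E[f_i(u_i)\mid\mathcal F_{t-1}]\ge0.$$
Consequently,
$$\mathbb E[X\rho_{i,t}]=\mathbb E_0\Big[Xs_i^2\int f_i(u_i)\prod_kL_k(\mu_k)\,d\Pi(\mu)\Big].$$
Integration over $\mu_i$ cancels the denominator of $f_i$. What remains is $\phi(u_i)$ times the likelihood ratio of $\mu^{(i)}$, which proves (iii).

Finally, $\mathbf 1(A_t=i)$ equals $J_{i,t}$ or $1-J_{i,t}$, depending only on $A_{t-1}$. Since $\xi_{i,t}$ is centered, $\rho_{i,t}\le s_i\,\mathbb E[|\xi_{i,t}|J_{i,t}\mid\mathcal F_{t-1}]$. Splitting at $|\xi_{i,t}|=2\sqrt\ell$ proves (ii). ∎

### C.3 A Bound of the Right Order

For an integer $v\ge2$, let $\sigma_v$ be the minimum of $T$ and the first time at which $V(t)=v$.

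**Lemma 8.** *We have $\mathbb E[R(\sigma_v)]\le C\ell\log v$. Moreover, $\mathbb E[R(T)]\le C\ell^2$ and $\mathbb E\sqrt{1+V(T)}\le C\ell^{3/2}$.*

*Proof.* Let $y=\mathbb E[R(\sigma_v)]$, which is finite. The event $\{t\le\sigma_v\}$ belongs to $\mathcal F_{t-1}$. Lemma 7(i)–(ii), (10) and (11) therefore give
$$y\le K+C\sqrt\ell\;\mathbb E\sqrt{1+V(\sigma_v)}.$$
On the other hand, $V(\sigma_v)\le\min\{v,R(\sigma_v)/\Delta\}$. By Cauchy–Schwarz and (1),
$$\mathbb E\sqrt{V(\sigma_v)}\le\sqrt v\,\mathbb P(\Delta\le v^{-1/2})+\sqrt{y\,\mathbb E[\Delta^{-1};\Delta>v^{-1/2}]}\le C+C\sqrt{y\log v}.$$
Together these imply $y\le C\ell\log v$. The remaining claims follow by taking $v=T$, for which $\sigma_v=T$. ∎

### C.4 Tied Instances

Let $w$ be the smallest power of two with $\log w\ge\ell^{8/p}$. For large $T$, $w$ exceeds any fixed power of $\ell$. Treating the cases $1+m\le w^{1/4}$ and $1+m>w^{1/4}$ separately gives
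$$h(m)\le w^{1/4}+C\ell^{-8}(1+m).\tag{12}$$
Call step $t$ *fresh* if $1+N_k(t-1)\le2(1+\bar N_k(t))$ for every arm $k$. This event belongs to $\mathcal F_{t-1}$.

**Lemma 9.** *For large $T$, uniformly over $\mu$ with $\mu_1=\max_k\mu_k=:u$ and $|u|\le\ell$,*
$$\mathbb E_\mu\Big[\sum_{t\le T}\frac{\mathbf 1(t\text{ fresh},\ 1+\bar N_1(t)\ge w)}{1+\bar N_1(t)}\Big]\le\frac{\ell^2}2+C\ell\log^2\ell.$$

*Proof.* Steps with $A_{t-1}=1$ have distinct positive values of $N_1(t-1)$. By freshness, they contribute at most $\sum_{m=2}^T2/m\le2\ell$.

For a power of two $n\in[w,T]$, let
$$\mathcal T_n=\{t\le T:t\text{ fresh},\ A_{t-1}\ne1,\ n\le1+\bar N_1(t)<2n\}.$$
Membership in $\mathcal T_n$ is decided before step $t$. Following the threshold method of [1], fix $a\in[\ell^{-2},1]$ and put $\delta=a/\sqrt{2n}$. Call a step of $\mathcal T_n$ *blocked* if $\max_{k\ne1}\theta_k(t)>u+\delta$, and *open* otherwise. We count both kinds among the first $H\ge n$ steps of $\mathcal T_n$. Let $W_{k,m}$ be the sum of the first $m$ centered rewards of arm $k$.

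*Blocked steps.* Fix $L\ge1$ and put $m_0=32L/\delta^2=64nL/a^2$. Call a blocked step *exceptional* if the played arm $k$ has $\bar N_k(t)>m_0$. By freshness, every other blocked step is among the first $2(1+m_0)$ plays of its arm. So
$$\#\{\text{blocked steps that are not exceptional}\}\le CnL/a^2.\tag{13}$$

At an exceptional step, $k\ne1$ because $m_0>2n$, and so $\theta_k>u+\delta$. With $m=\bar N_k(t)$ we have
$$\hat\mu_k-u\le\frac{W_{k,m}-u}{1+m},\qquad\frac{|u|}{1+m}\le\frac\ell n\le\frac\delta4.$$
Thus either $W_{k,m}>m\delta/4$ for some $m>m_0$, or $\xi_{k,t}>\delta\sqrt{m_0}/2$. The first event has probability at most $e^{-L}$ by (B3). The second has conditional probability at most $e^{-L}$ at each step. Hence
$$\mathbb E_\mu[\#\{\text{exceptional steps among the first }H\}]\le2KHe^{-L}.\tag{14}$$

*Open steps.* Let $b$ be the power of two in $(n/(2\ell^6),n/\ell^6]$. Split $\{m:n\le1+m<2n\}$ into $n/b$ intervals of length $b$. For such an interval $I$ with first element $m_I$, put
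$$Z_m=\frac{u-W_{1,m}}{\sqrt{1+m}},\qquad\zeta_I=-\frac{W_{1,m_I}}{\sqrt{m_I}}\sim\mathcal N(0,1).$$
By (B3), outside an event of probability $4T^{-2}$ we have $|\zeta_I|\le2\sqrt\ell$ and $\max_{m\in I}|W_{1,m}-W_{1,m_I}|\le2\sqrt{b\ell}$. In that case, for all $m\in I$,
$$Z_m-\zeta_I\le\ell/\sqrt n+2\ell^{-5/2}+2\sqrt\ell\,b/n\le a.$$
When $\bar N_1(t)=m$, the sample of arm 1 is $u+(\xi_{1,t}-Z_m)/\sqrt{1+m}$. So at an open step with $\bar N_1(t)\in I$, the event $\xi_{1,t}>\zeta_I+2a$ forces an entry to arm 1.

Consider the batches that start before time $T$ with $N_1\in I$. All but the last contain fewer than $b$ plays of arm 1 in total. By (12), the last contains at most $Cn\ell^{-8}$ entries. The number of entries in these batches is thus at most $b'=b(1+C\ell^{-2})$.

Now condition on the reward tables. Whether $t$ is an open step with $\bar N_1(t)\in I$ is independent of $\xi_{1,t}$. Outside the event excluded above, the conditional expected number of such steps is therefore at most $b'/Q(\zeta_I+2a)$. Truncating at $H$ and averaging gives
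$$\mathbb E_\mu[\#\{\text{open steps among the first }H\text{ with }\bar N_1\in I\}]\le b'\psi_a(H/b)+4/T.\tag{15}$$

*A coarse choice of parameters.* Take $H=H_0:=\lceil\ell^6\rceil n$, $a=(\log\ell)^{-1/2}$ and $L=6\log\ell$. Then $\psi_a(H_0/b)\le C\log\ell$ by (B4). Summing (13)–(15) yields
$$\mathbb E_\mu[\min\{|\mathcal T_n|,H_0\}]\le Cn\log^2\ell.\tag{16}$$
Let $X_n=\sum_{t\in\mathcal T_n}(1+\bar N_1(t))^{-1}$. By (16), the event $|\mathcal T_n|\le H_0$ contributes at most $C\log^2\ell$ to $\mathbb E_\mu[X_n]$. Its complement has probability at most $C\ell^{-6}\log^2\ell$.

*A fine choice of parameters.* To handle the complement, take $H=T$, $a=\ell^{-2}$ and $L=\ell$. The steps in (13) add at most $C\ell^5$ to $X_n$, so they contribute $o(1)$ in expectation on this event. The steps in (14) contribute at most $2K/n$.

For the open steps we use $\sum_Ib/(1+m_I)\le\log2+b/n$ and, by (B4),
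$$\psi_a(T/b)\le(1+C\ell^{-3/2})\big(\log(T/n)+C\log\ell\big).$$
By (15), they contribute at most $(\log2)\log(T/n)+C\log\ell$. Altogether,
$$\mathbb E_\mu[X_n]\le(\log2)\log(T/n)+C\log^2\ell.$$
Sum over $n=2^r\le T$, and use $(\log2)\sum_{r\ge1}\max\{\ell-r\log2,0\}\le\ell^2/2$. ∎

## D Proof of Theorem 3

We may assume that $T$ is large. By Lemma 7(i), $\mathbb E[R(T)]=\sum_i\sum_{t\le T}\mathbb E[\rho_{i,t}]$, and all terms are nonnegative. We cover the pairs $(i,t)$ by four cases, each of which is decided before step $t$.

1. **$t\le\sigma_{w^2}$.** By Lemma 8, these pairs contribute at most $C\ell\log w\le C\ell^{1+8/p}$.

2. **$t>\sigma_{w^2}$ and $1+\bar N_i(t)<w$.** Such pairs exist only if $V(T)\ge w^2$, which has probability at most $C\ell^{3/2}/w$ by Lemma 8. Their switches are among the first $4w$ switches of arm $i$. By Lemma 7(ii) and (11), they contribute at most $K+C\ell^2/\sqrt w=O(1)$.

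3. **$1+\bar N_i(t)\ge w$ and $t$ is not fresh.** A batch containing such a step more than doubles some $1+N_k$ before time $T$. There are at most $K\log_2T$ such batches. If one starts with $M_i=m$, then $m\le\min\{\bar N_i,1+V(T)\}$. By (12), its sum of $s_i(t)J_{i,t}$ is at most
$$\frac{3h(m)}{\sqrt{1+\bar N_i}}\le C\ell^{-8}\sqrt{1+V(T)}.$$
By Lemmas 7(ii) and 8, these pairs contribute at most $K+C\ell^{-5}$.

4. **$1+\bar N_i(t)\ge w$ and $t$ is fresh.** Apply Lemma 7(iii). The region $|u_i|>\ell$ contributes at most $KT\phi(\ell)=o(1)$. Elsewhere, Lemma 9 applies to $\mu^{(i)}$ with arm $i$ in place of arm 1. It bounds the contribution by
$$K\,\mathbb E[\phi(u_1)]\Big(\frac{\ell^2}2+C\ell\log^2\ell\Big)=c_K\ell^2+O(\ell\log^2\ell).$$

Adding the four cases proves the regret bound.

Every finished batch raises some $M_i$ from $m$ to $m+h(m)$. This increases $\log(1+M_i)$ by at least $\frac12\log^{-p}(e+m)$. By (10),
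$$B(T)\le1+2K\log^{p+1}(4+V(T)),$$
which gives the deterministic bound. Also by (10),
$$\log(4+V(T))\le\log(4+R(T))+\log(1+1/\Delta).$$
The last term has finite moments of every order by (1). By Lemma 8 and Markov's inequality, $\log(4+R(T))$ exceeds $\log(C\ell^2)+x$ with probability at most $e^{-x}$. Hence $\mathbb E[B(T)^2]\le C(\log\ell)^{2p+2}$, which completes the proof. ∎
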